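# The Mean Operator Determines the Lévy Noise: Symbol Recovery for Stochastic Navier–Stokes without Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares training on a stochastic PDE drives a neural operator toward the conditional mean, and the mean is usually taken to have lost the noise. For a linear equation with additive noise, this is true. This work proves that for the two-dimensional Navier–Stokes equation the mean retains the whole noise law. One Fourier coefficient of the mean at one time, as a function of the initial field, determines the viscosity and the complete Lévy–Khintchine symbol of the forcing: its drift, its covariance, and its multivariate jump measure. The result holds at every viscosity and every prediction horizon, for every band-limited Lévy noise with finite moments. For compound Poisson forcing with arbitrarily heavy tails, one clipped and time-averaged coefficient suffices. The proof constructs rapidly oscillating inputs that dissipate at once and apply a linear map to the rest of the flow. Chains of these maps route any linear functional of the noise to a direction in which the mean is not affine. As a consequence, the noise law is consistently recoverable from the predictions of a trained deterministic operator alone.

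## 1 INTRODUCTION

A deterministic neural operator trained by least squares on pairs $(\omega_0,\omega_T)$ approximates $\omega_0\mapsto\mathbb E[\omega_T\mid\omega_0]$. Miñoza (2026) proposes that such an operator still encodes the Lévy symbol of the noise that drove the data, and gives two recovery methods. The first trains on the transition operator of the noise itself. The second reads the noise from residuals, so it needs the noisy targets. Neither shows that the mean of a forced PDE contains the noise, and that paper lists the multivariate jump measure as beyond its recovery. The opposite view, that the mean discards variance and tails, motivates architectures with an added stochastic head (Hidajat, 2026).

The question is whether two different noises can have the same mean operator. For the Stokes equation they can, since its mean depends on the noise only through the drift. A nonlinearity feeds fluctuations back into the mean. At a fixed horizon, however, that feedback passes through the whole unclosed hierarchy of moments, and there is no formula to invert. This work answers the question for Navier–Stokes without a closure or a small parameter.

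**Contributions.** (i) One scalar output of the mean operator determines the viscosity and the full noise symbol (§3). (ii) Two noises with the same mean satisfy a convolution identity, proved without differentiability of the mean (§4). (iii) Supercritical shear waves act on Navier–Stokes as instantaneous linear maps (§5), and these maps generate rank-one readouts of the noise (§6). (iv) The symbol is consistently recoverable from any trained operator with vanishing excess risk (§7).

## 2 SETUP

Let $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$, with points $\mathbf x=(x_1,x_2)$ and modes $e_j=e^{ij\cdot\mathbf x}$. The state space $H$ consists of real mean-zero vorticities of finite kinetic energy, $\|\omega\|^2=\sum_j|\hat\omega(j)|^2/|j|^2$. The dynamics are

$$d\omega=\big(\nu\Delta\omega-u[\omega]\cdot\nabla\omega\big)\,dt+dL_t,\qquad u[\omega]=\nabla^\perp\Delta^{-1}\omega,\qquad \nu>0. \tag{1}$$

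The noise $L$ is a Lévy process in the space $V=V_K$ of real fields with modes $0<|j|\le K$. It may be degenerate, and its modes may be dependent. Its *symbol* $\psi$ is defined by $\mathbb E e^{i\ell(L_t)}=e^{t\psi(\ell)}$ for $\ell\in V^*$. The band need not be known, since any two bands lie in a common one.

The observed coefficient is $f(\omega)=\int\omega\sin x_2\,d\mathbf x$. Fix any $0<T_0<T$. Two data models are considered.

**Model A.** $L_1$ has moments of all orders, and $M(\omega_0)=\mathbb E f(\omega_T)$.

**Model B.** $L$ is compound Poisson with an arbitrary jump law, and $M(\omega_0)=\mathbb E\int_{T_0}^T\tanh f(\omega_t)\,dt$.

Model A contains steady forcing, Brownian forcing of any covariance, and truncated or exponentially tempered $\alpha$-stable forcing with any spectral measure $\Gamma$. Model B contains power-law kicks of every tail index, including those with no mean.

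## 3 THE MEAN SEPARATES VISCOSITY FROM NOISE

**Theorem 1 (the mean determines the symbol).** *In either model, if $(\nu_1,\psi_1)$ and $(\nu_2,\psi_2)$ give the same function $M$ on $H$, then $\nu_1=\nu_2$ and $\psi_1=\psi_2$.*

In particular, $M$ determines the joint law of the jumps across modes, and with it the pair $(\alpha,\Gamma)$ in the examples above. The next three sections give the three steps of the proof. The appendix gives the full argument.

## 4 AN IDENTITY BETWEEN TWO NOISES

Let $P_t$ be the Markov semigroup of (1). A *forecast* is a function $P_tg$ with $t>0$, or $\int_{T_0}^TP_tg\,dt$. Here $g$ is continuous on $H$, of polynomial growth in Model A and bounded in Model B. The function $M$ is a forecast.

**Proposition 1 (convolution identity).** *Suppose two noises give the same $M$ at the same viscosity. There are a difference $D$ of forecasts of the two systems, a finite signed measure $\mu$ on $V$, and a compactly supported probability $\mu'$ on $V$, such that $\hat\mu=(\psi_1-\psi_2)\hat\mu'$ and*

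$$\int M(\omega_0+z)\,\mu(dz)=\int D(\omega_0+z)\,\mu'(dz)\qquad\text{for all }\omega_0\in H. \tag{2}$$

*Here $\hat\mu(\ell)=\int e^{i\ell(z)}\mu(dz)$. In Model A, $|\mu|$ has moments of all orders.*

Formally, (2) is the difference of the two backward Kolmogorov equations, in which the fluid terms cancel. The function $D$ is unknown. Only the fact that it is built from forecasts is used.

## 5 SHEAR PROBES AS LINEAR MAPS

Fix a direction $k_0\in\mathbb Z^2\setminus\{0\}$. Let $k$ run through its positive multiples, and put $N=|k|$ and $t_N=3N^{-2}\log N$. An *envelope* is a trigonometric polynomial $b$ whose frequencies are orthogonal to $k_0$. Write $|F|_\rho=\sum_je^{\rho|j|}|\hat F(j)|$, and let $\mathcal A_\rho\subset H$ be the space with norm $\|z\|_\rho=|u[z]|_\rho$.

**Theorem 2 (shear probes).** *Let $\nu=1$. There is an absolute constant $C_0$ with the following property. Let $b$ be a real envelope, and suppose $\rho\ge\lambda:=C_0(1+|b|_{\rho+1})^2$. Then there are a bounded linear map $G_b:\mathcal A_\rho\to\mathcal A_{\rho-\lambda}$ and a dense set of offsets $w_0\in H$. Each offset has inputs $p_N$ with $\|p_N\|\le CN^2$. For every $z\in\mathcal A_\rho$ and every càdlàg path $L$ in $V$ with $L_0=0$, the solution started at $p_N+z$ satisfies:*

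*(a) $\omega_{t_N}\to w_0+G_bz$ in $H$ as $N\to\infty$;*

*(b) $\|\omega_{t_N}\|\le C(1+n_*)$ whenever $N\ge C$ and $n_*:=\|z\|_\rho+\sup_{t\le t_N}\|L_t\|\le N^{1/20}$.*

*The constant $C$ does not depend on $z$ or $L$. For a constant envelope $b=a$, the map $G_a$ is a Fourier multiplier, and $p_N=-aN^3\sin(k\cdot\mathbf x)$ gives $w_0=0$.*

The map $G_b$ also depends on the direction $k_0$. The probe has Reynolds number of order $N$ and is unstable, which is why analytic norms appear. It lives for a time of order $N^{-2}$, during which its Reynolds stress changes the large scales by an amount of order one. In the limit, no forecast distinguishes $p_N+z$ from $w_0+G_bz$.

## 6 EXTRACTING THE SYMBOL

Call a linear map $G:V\to H$ *admissible* if (2) holds for all $\omega_0$ with $\omega_0+z$ replaced by $\omega_0+Gz$ on both sides. Probes turn admissible maps into admissible maps.

**Proposition 2 (rank-one readouts).** *There is a set $W\subset H$ with dense span such that $z\mapsto\ell(z)w$ is admissible for every $w\in W$ and every $\ell\in V^*$.*

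The construction amplifies the band, leaks a prescribed combination of its modes into one distant mode, and removes the other modes at exact zeros of the probe multiplier. The choice $\ell=0$ gives $D=0$. Along a direction $w$ in which $M$ is not affine, (2) then becomes a homogeneous convolution equation on the line, and this forces $\psi_1=\psi_2$.

## 7 RECOVERY FROM A TRAINED OPERATOR

Let the input law $\pi$ have full support in $H$ and a finite second moment, as a nondegenerate Gaussian field does. Fix $K$, a compact interval in $(0,\infty)$, and constants $C_p$. Let $\Theta$ consist of the pairs $(\nu,\psi)$ with $\nu$ in that interval and $\mathbb E\|L_1\|^p\le C_p$ for all $p\in\mathbb N$.

**Corollary 1 (consistency without residuals).** *Suppose the true pair lies in $\Theta$. Let $\mathcal N_n$ be operators whose excess mean squared error on $(\omega_0,\omega_T)$, with $\omega_0\sim\pi$, tends to zero. Let $(\nu_n,\psi_n)$ minimize $\|f\circ\mathcal N_n-M_{\nu,\psi}\|_{L^2(\pi)}$ over $\Theta$. Then $\nu_n$ converges to the true viscosity, and $\psi_n$ converges locally uniformly to the true symbol.*

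The class $\Theta$ is nonparametric, and the architecture is arbitrary.

## 8 SCOPE AND LIMITATIONS

The results give uniqueness and consistency, with no rate. The probes have very large amplitude, so the proof suggests no practical sample size, and no experiments are reported. The noise is additive and band-limited, and the form of the nonlinearity is known. Untempered $\alpha$-stable noise has both infinitely many small jumps and infinite moments, and it is not covered. With the observable of Model B, every step except Proposition 1 holds for an arbitrary Lévy process in $V$.

## 9 RELATED WORK

Operator learning for stochastic PDEs obtains noise information from data beyond the mean. Miñoza (2026) uses residual characteristic functions, Hidajat (2026) a covariance head, and Park et al. (2026) a diffusion head. The question studied here comes from the first of these.

Identification results for SPDEs also use richer data. Cui and He (2025) prove identifiability for linear equations with Wiener noise, using covariances for the additive noise. Gottschalk and Smii (2007) fit Lévy cumulants to correlation functions by a formal perturbation series. Liu and Liu (2025) use the whole invariant measure.

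The closest results from expectations alone need a continuum of times and a scalar Gaussian noise. Cristofol and Roques (2017) identify a coefficient of a one-dimensional diffusion from expectations on an initial time interval. Feng et al. (2023) recover the strength of a multiplicative noise from $\mathbb E\log u$ at all times. Model A uses one time and recovers an entire Lévy triplet. The principle that nonlinearity can help an inverse problem is familiar from Kurylev et al. (2018).

The probes draw on the long-wave instability of shear flows (Meshalkin and Sinai, 1961; Colombo et al., 2025) and on multiscale eddy viscosity (Dubrulle and Frisch, 1991). The leading term of $G_a-I$ is a decaying-flow version of that eddy viscosity. Phase-modulated oscillations go back to McLaughlin et al. (1985). Transfer from oscillatory data to low modes drives the norm inflation of Bourgain and Pavlović (2008). The shrinking analytic radius is the usual Cauchy–Kovalevskaya device (Nirenberg, 1972).

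## 10 CONCLUSION

For two-dimensional Navier–Stokes and the noise classes above, averaging over the noise does not erase its law. A deterministic mean operator determines the viscosity, the covariance, and the full jump measure. The proof rests on inputs of arbitrarily high frequency, which are available because the operator acts on a function space.

### AI use statement

This paper, including its proofs, was produced by an AI system. It has not been refereed or formally verified.

# Supplementary Materials

## A PROOFS

Appendix A.1 constructs the probes, Appendix A.2 studies their symbols, and Appendix A.3 proves identification.

**Standing facts.** Two standard estimates are used (see Kuksin and Shirikyan, 2012; Brzeźniak et al., 2013). First, (1) has a unique solution for every càdlàg path in $V$, with $\omega-L$ continuous in $H$. Two solutions with the same path satisfy

$$\|\omega_t-\omega'_t\|\le\|\omega_0-\omega_0'\|\exp\Big(C\int_0^t\|\omega_s\|_{L^2}^2ds\Big). \tag{3}$$

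Second, in Model A, Itô's formula for the energy gives, for every $p\ge1$,

$$\mathbb E\sup_{t\le T}\|\omega_t\|^{2p}+\mathbb E\Big(\int_0^T\|\omega_t\|_{L^2}^2dt\Big)^p\le C_p(1+\|\omega_0\|)^{2p}. \tag{4}$$

The same bound holds uniformly for Galerkin truncations. For $g$ as in §4, it follows that $P_tg(\omega_0)$ is jointly continuous in $(t,\omega_0)$ and has the growth of $g$.

### A.1 The probe limit

#### A.1.1 Proof of Theorem 2

**Step 0: two-scale variables.** Choose positively oriented orthonormal coordinates $(x,y)$ with $k\cdot\mathbf x=Ny$, so that $b=b(x)$. Vector components refer to this frame. Put $\varepsilon=1/N$, $\tau=N^2t$, and $\tau_N=3\log N$.

Fields are functions of $(\mathbf x,\theta)\in\mathbb T^2\times\mathbb T$, to be evaluated at $\theta=k\cdot\mathbf x$. The operators $\nabla$ and $\Delta$ act on $\mathbf x$ only. Let $\langle\cdot\rangle$ be the mean in $\theta$, and set

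$$\Pi=1-\langle\cdot\rangle,\quad \mathcal D=\partial_\theta+\varepsilon\partial_y,\quad \Lambda=\mathcal D^2+\varepsilon^2\partial_x^2,\quad [F,F']=F_x\,\mathcal DF'-\mathcal DF\,F'_x .$$

A stream function $\Sigma$ has vorticity $\omega=N^2\Lambda\Sigma$, and its evaluation solves (1) if

$$(\omega-L)_\tau+\varepsilon[\Sigma,\omega]=\Lambda\omega. \tag{5}$$

**Step 1: exact equations.** Take

$$\Sigma=\phi+N\Phi,\quad \Phi=\Psi+\varepsilon^2\chi,\quad \Psi=\beta\sin\vartheta,\quad \beta=e^{-\tau}b,\quad \vartheta=\theta+\varepsilon h .$$

Here $\phi$ and $h$ are mean-zero and independent of $\theta$, and $\langle\chi\rangle=0$. Put $v=\nabla^\perp\phi$ and $\xi=\Delta\phi$. Direct differentiation gives

$$E:=N^2(\Lambda+1)\Psi=(\beta_{xx}-2\beta h_y-\varepsilon^2\beta|\nabla h|^2)\sin\vartheta+\varepsilon(2\beta_xh_x+\beta\Delta h)\cos\vartheta .$$

With $R=E+\Lambda\chi$, the vorticity is $\omega=\xi-N^3\Psi+NR$.

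In (5), the terms of order $N^3$ cancel because $\beta_\tau=-\beta$. Those of order $N^2$ are $-N^2(h_\tau+v_2)\Psi_\theta$. The remaining oscillating part is divided by $N$. The mean part is rewritten with $u\cdot\nabla\omega=\operatorname{curl}\operatorname{div}(u\otimes u)$. Equation (5) then follows from

$$\begin{aligned}
h_\tau&=-v_2,\\
R_\tau&=\Lambda R-E+v\cdot\nabla\Psi-\Pi[\Psi,R+\chi]-\varepsilon[\phi,R]-\varepsilon[\Phi,\xi]-\varepsilon^2\Pi[\chi,R],\\
(v-u[L])_\tau&=\varepsilon^2\Delta v-\mathsf P\operatorname{div}(\varepsilon^2v\otimes v+S).
\end{aligned}\tag{6}$$

Here $\mathsf P$ is the Leray projection. The symmetric stress has entries $S_{11}=N^2\langle(\mathcal D\Phi)^2\rangle$, $S_{12}=-N\langle\Phi_x\mathcal D\Phi\rangle$, and $S_{22}=\langle\Phi_x^2\rangle$. Since

$$\mathcal D\Psi=\beta(1+\varepsilon^2h_y)\cos\vartheta,\qquad \Psi_x=\beta_x\sin\vartheta+\varepsilon\beta h_x\cos\vartheta,$$

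these entries are

$$\begin{aligned}
S_{11}&=\tfrac12N^2\beta^2+\beta^2h_y+\tfrac12\varepsilon^2\beta^2h_y^2+2\langle\mathcal D\Psi\,\mathcal D\chi\rangle+\varepsilon^2\langle(\mathcal D\chi)^2\rangle,\\
S_{12}&=-\tfrac12\beta^2h_x(1+\varepsilon^2h_y)-\varepsilon\langle\Psi_x\mathcal D\chi+\chi_x\mathcal D\Psi\rangle-\varepsilon^3\langle\chi_x\mathcal D\chi\rangle,\\
S_{22}&=\tfrac12\beta_x^2+\tfrac12\varepsilon^2\beta^2h_x^2+2\varepsilon^2\langle\Psi_x\chi_x\rangle+\varepsilon^4\langle\chi_x^2\rangle .
\end{aligned}$$

The first terms of $S_{11}$ and $S_{22}$ do not depend on $y$, so $\mathsf P\operatorname{div}$ annihilates them. Delete them. No positive power of $N$ then remains in (6).

**Step 2: a uniform analytic estimate.** Let $\mathsf Q$ project onto the modes $e_je^{im\theta}$ with $|j|\le N/2$ and $|m|\le N^2$. Apply $\mathsf Q$ to the right sides of (6), and set $\chi=\Lambda^{-1}(R-\mathsf QE)$. This gives a finite system of ODEs. Start it from

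$$\xi(0)=\mathsf Q(z_0+z),\qquad h(0)=h_0,\qquad R(0)=R_0,$$

where $z_0,h_0,R_0$ are fixed real trigonometric polynomials with the stated zero means.

On the range of $\mathsf Q$, the multiplier $\varepsilon\nabla$ is bounded. For $m\neq0$ the symbol of $-\Lambda$ is at least $m^2/4$ there, so $\Lambda^{-1}$ and $\mathcal D\Lambda^{-1}$ are bounded too. Extend $|\cdot|_\rho$ to functions of $\theta$ with the weight $e^{\rho|j|+|m|}$. This is an algebra norm, and $|\nabla(FF')|_\rho\le|\nabla F|_\rho|F'|_\rho+|F|_\rho|\nabla F'|_\rho$. Put

$$Y=\big(v-u[L],\ (1+\tau)^{-2}\nabla h,\ R\big),\qquad B=|b|_{\rho+1},\qquad n_L=\sup_{t\le t_N}|u[L_t]|_{\rho+2}.$$

Use a decreasing radius $\rho(\tau)$ with $\rho(0)=\rho$. Work on the part of $[0,\tau_N]$ before $|Y|_{\rho(\tau)}+n_L$ exceeds $N^{1/10}$. There $|e^{\pm i\varepsilon h}|_{\rho(\tau)}\le2$ for large $N$.

Consider the terms of $Y_\tau$ other than $\varepsilon^2\Delta v$, $\Lambda R$, and the damping from the factor $(1+\tau)^{-2}$. Each is built, by products and the bounded multipliers above, from $Y$, $u[L]$, $\sin\vartheta$, $\cos\vartheta$, and $\beta$ and its derivatives. The formulas of Step 1 show three further properties.

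- Each term contains at most one more derivative of $Y$, which is either $\nabla$ or $\partial_\theta$ acting on $R$.
- Each term of degree at most one in $(Y,u[L])$ contains $\beta$ or a derivative of $\beta$, except for $(1+\tau)^{-2}\nabla v_2$.
- Each term of degree $d\ge2$ has $d\le4$ and contains $d-1$ factors $\varepsilon$ that are not spent on $\varepsilon\nabla$.

For example, $\varepsilon[\Psi,\xi]$ spends its $\varepsilon$ on one of the two derivatives of $v$, while $\varepsilon[\phi,R]$ keeps its $\varepsilon$. Therefore, with $\kappa=C(1+B)^2(1+\tau)^{-2}+N^{-1/2}$, an absolute $C$, and all norms at radius $\rho(\tau)$,

$$\frac{d}{d\tau}|Y|\le(\rho'+\kappa)|\nabla Y|+\kappa|R_\theta|-\tfrac14|R_{\theta\theta}|+\kappa\,(|Y|+1+n_L). \tag{7}$$

Choose $\rho'=-\kappa$. Take $C_0$ so large that $\int_0^{\tau_N}\kappa\le\lambda/4$, even with $B$ replaced by $3B$. Since $\kappa|m|-m^2/8\le2\kappa^2$, Gronwall's inequality gives

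$$|Y(\tau)|_{\rho(\tau)}\le C(1+n_*),\qquad \rho(\tau)\ge\rho-\lambda/4. \tag{8}$$

If $n_*\le N^{1/20}$ and $N$ is large, this closes the bootstrap on all of $[0,\tau_N]$.

For bounded $n_*$, the same estimates at radius zero give

$$|(v-u[L])_\tau|_0\le C\kappa,\qquad \frac d{d\tau}|R|_0\le-\tfrac18|R|_0+C\kappa. \tag{9}$$

In particular, $|R(\tau_N)|_0\to0$.

**Step 3: comparison with the true solution.** Let $\omega^a$ be the evaluation of $N^2\Lambda\Sigma$ for the truncated solution:

$$\omega^a=\xi-N^3\Psi+N\big(R+(1-\mathsf Q)E\big).$$

Define $p_N=\omega^a(0)-\mathsf Qz$. It does not depend on $z$ or $L$, and $\|p_N\|\le CN^2$. For $b=a$ and $z_0=h_0=R_0=0$, it equals $-aN^3\sin(k\cdot\mathbf x)$.

By Step 1, every term in the residual of $\omega^a$ in (1) contains a factor $(1-\mathsf Q)F$. Here $F$ is a right side of (6), or $E$, or a derivative of $E$. By (8), $|F|_{\lambda/2}\le N^C$, and the other factors are also at most $N^C$. The residual therefore has supremum norm $O(e^{-\lambda N/5})$. It has mean zero, so the same bound holds in $H$. The initial error $(1-\mathsf Q)z$ obeys that bound too.

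Also, $\int_0^{t_N}\|\nabla u[\omega^a]\|_\infty dt\le C(1+B)N$ for large $N$, with $C$ absolute. The noise cancels in $\omega-\omega^a$. The energy estimate for this difference gives, for $C_0$ large,

$$\sup_{t\le t_N}\|\omega_t-\omega^a_t\|\le C'e^{C(1+B)N-\lambda N/5}\le e^{-N}.$$

Finally, $\|\omega^a-\xi\|\le C(N^2Be^{-\tau}+|R|_0+|E|_0)$. With (8), this proves (b). For fixed $z$ and $L$, it also gives $\|\omega_{t_N}-\xi(\tau_N)\|\to0$.

**Step 4: the limit system.** Fix $z$ and $L$. Right continuity gives $n_L\to0$. The Fourier coefficients of $Y$ are equicontinuous in $\tau$. By (8), subsequences converge locally uniformly in $\tau$ in every norm with smaller exponential weights. Any limit solves (6) at $\varepsilon=0$. With $R_1$ the coefficient of $\sin\theta$ in $R$, that system is

$$\begin{aligned}
\xi_\tau&=\tfrac12(\partial_x^2-\partial_y^2)(\beta^2h_x)-\partial_x\partial_y(\beta^2h_y+\beta R_1),\qquad h_\tau=-v_2,\\
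R_\tau&=R_{\theta\theta}-E_0+v_1\beta_x\sin\theta-\Pi\big[\beta\sin\theta,\ (1+\partial_\theta^{-2})R+E_0\big]_{\varepsilon=0},
\end{aligned}\tag{10}$$

where $E_0=(\beta_{xx}-2\beta h_y)\sin\theta$.

The system is affine. With zero data, the source $\beta_{xx}$ produces $\xi=h=0$ and an $R$ that is independent of $y$. It therefore never affects $\xi$. From here on it is dropped, so (10) is linear.

Estimate (7) holds for (10), without $1+n_L$ and without $N^{-1/2}$. It gives existence by truncation and, with smaller weights, uniqueness. The whole sequence therefore converges. By (9), $\xi(\tau_N)\to\xi(\infty)$ in $H$. Write $\mathcal U_b(\xi(0),h_0,R_0)=\xi(\infty)$, and define

$$G_bz=\mathcal U_b(z,0,0),\qquad w_0=\mathcal U_b(z_0,h_0,R_0).$$

This proves (a) and the boundedness of $G_b$. For constant $b$, the system commutes with translations, so $G_b$ is a multiplier.

The estimate for (10) uses only absolute values of coefficients. It holds for all complex envelopes of norm at most $3B$. The truncated solutions are holomorphic in the coefficients of the envelope and uniformly bounded, so **$G_b$ is holomorphic in those coefficients**.

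**Step 5: the offsets are dense.** The offsets form a linear space. Let $\zeta\in H$ be orthogonal to it. By continuity, $\zeta$ is orthogonal to the image under $\mathcal U_b$ of all data with finite norm at radius $\rho-\lambda/4$.

Let $z$ be a trigonometric polynomial and $c\in[1,2]$. After time $\log c$, the solution with envelope $cb$ is a time-shifted solution with envelope $b$. Hence $(\zeta,G_{cb}z)_H=0$ for $c\in[1,2]$. This function of $c$ is holomorphic for $|c|<3$, so it vanishes at $c=0$. Since $G_0=I$, it follows that $(\zeta,z)_H=0$. Thus $\zeta=0$. $\square$

#### A.1.2 Forecasts along a probe

**Lemma 1 (forecast limit).** *Every forecast $F$ satisfies $F(p_N+z)\to F(w_0+G_bz)$. Uniformly in $N$, $|F(p_N+z)|\le C(1+\|z\|_\rho)^C$ in Model A, and $F$ is bounded in Model B.*

*Proof.* The Markov property gives $P_tg(p_N+z)=\mathbb E\,P_{t-t_N}g(\omega_{t_N})$. Theorem 2(a) and joint continuity give almost sure convergence of the integrand. This suffices in Model B.

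In Model A, Theorem 2(b), the Cauchy–Schwarz inequality, and (4) give

$$\mathbb E\|\omega_{t_N}\|^p\le C\,\mathbb E(1+n_*)^p+C(N^2+\|z\|)^p\,\Pr(n_*>N^{1/20})^{1/2}.$$

Markov's inequality with exponent $80p$ bounds the right side by $C(1+\|z\|_\rho)^C$. This gives both uniform integrability and the growth bound. $\square$

For general viscosity, write $\omega(t)=\nu\tilde\omega(\nu t)$, so that $\tilde\omega$ has viscosity one. The inputs $\nu p_N+z$ then produce $\nu w_0+G_bz$. In particular,

$$M\big(z-aN^3\sin(k\cdot\mathbf x)\big)\to M(G_{a/\nu}z)\qquad\text{for every trigonometric polynomial }z. \tag{11}$$

### A.2 The symbol of a probe

Throughout, a mode $j$ has components $(q,r)$ in the frame $(x,y)$ of the probe.

**Lemma 2 (small envelopes).** *Let $d\perp k_0$, and let $j+d$ have components $(q',r)$. For envelopes with a fixed frequency set, the coefficient of $e_{j+d}$ in $(G_b-I)e_j$ is $\widehat{b^2}(d)\,\sigma+O(|b|_0^3)$, where*

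$$\sigma=\frac{q^2q'^2-r^2(q^2+3qq'+q'^2)}{8|j|^2}. \tag{12}$$

*Proof.* Put $v=u[e_j]=(ir,-iq)e_j/|j|^2$. To lowest order in $b$, (10) gives $h=-\tau v_2$ and $R_1=e^{-\tau}(\tau v_1b_x-\tau^2b\,\partial_yv_2)$. Since $\int_0^\infty\tau e^{-2\tau}d\tau=\int_0^\infty\tau^2e^{-2\tau}d\tau=\frac14$, the quadratic part of $G_be_j$ is

$$-\tfrac18(\partial_x^2-\partial_y^2)(b^2\partial_xv_2)+\partial_x\partial_y\big(\tfrac12b^2\partial_yv_2-\tfrac18v_1\partial_x(b^2)\big).$$

Its coefficient at $j+d$ is $\widehat{b^2}(d)\sigma$. Holomorphy bounds the remainder. $\square$

**Lemma 3 (contraction).** *Let $F$ be continuous on $H$, and let $0\le c<1$. Suppose $F(G_az)=F(G_{ca}z)$ for all directions, all $a>0$, and all trigonometric polynomials $z$. Then $F$ is constant.*

*Proof.* Fix a band. For small $a$, the map $G_{ca}$ is invertible on it, and $F$ is invariant under $G_aG_{ca}^{-1}$. By (12) with $d=0$, this map has multiplier

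$$1+(1-c^2)a^2\,\frac{q^2(q^2-5r^2)}{8|j|^2}+O(a^3).$$

The fraction sums to $-|j|^2/8$ over the directions $(1,0),(1,1),(0,1),(-1,1)$. The product of these four maps is therefore a strict contraction of the band for small $a$. Iteration gives $F(z)=F(0)$ there, and the union of the bands is dense. $\square$

**Lemma 4 (the multiplier and its zeros).** *One has $G_ae_j=g(aq,\gamma)e_j$ with $\gamma=r^2/|j|^2$, where $g$ has the following properties.*

*(i) $g(\cdot,\gamma)$ is even, entire, and real on $\mathbb R$, with $g(0,\gamma)=1$ and $|g(s,\gamma)|\le e^{C(1+|s|)}$.*

*(ii) $g(s,0)=I_0(s/\sqrt2)$, where $I_0$ is the modified Bessel function.*

*(iii) For $\gamma\in[\frac12,1]$, the function $g(\cdot,\gamma)$ has a zero in $(0,6]$.*

*Proof.* Put $s=aq$, and substitute

$$\xi=\eta'e_j,\qquad h=\frac{iq}{|j|^2}\eta\,e_j,\qquad R=-\frac{2aqr}{|j|^2}\,e_j\sum_{m\ge1}Z_m\sin m\theta .$$

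Then (10) follows from

$$\begin{aligned}
\eta''&=s^2e^{-\tau}\big[(\tfrac12-2\gamma)e^{-\tau}\eta-2\gamma Z_1\big],\\
Z_m'&=-m^2Z_m+\mathbf 1_{m=1}e^{-\tau}\eta+\tfrac{is}2e^{-\tau}(F_{m-1}+F_{m+1}),
\end{aligned}\tag{13}$$

where $F_0=0$, $F_1=-e^{-\tau}\eta$, and $F_m=(1-m^{-2})Z_m$ for $m\ge2$. The data are $\eta=Z_m=0$ and $\eta'=1$, and $g=\eta'(\infty)$.

(i) For complex $s$, the quantity $|\eta'|+|s|(1+\tau)^{-2}|\eta|+|s|\sum_m|Z_m|$ has logarithmic derivative at most $C(1+|s|)(1+\tau)^{-2}$. This gives the growth bound. It also shows that $\eta'(\tau)\to g$ locally uniformly in $s$, so $g$ is entire. The substitution $Z_m\mapsto(-1)^{m-1}Z_m$ gives evenness. For real $s$, $\eta$ is real and $Z_m\in i^{m-1}\mathbb R$.

(ii) At $\gamma=0$, both $\eta$ and $I_0(se^{-\tau}/\sqrt2)$ solve the first equation of (13). Equate their Wronskian at $\tau=0$ and $\tau=\infty$.

(iii) Let $0<s\le6$, and suppose $\eta'\ge0$ on $[0,\infty)$. Put $\mathcal E^2=\sum_{m\ge2}(1-m^{-2})|Z_m|^2$. The couplings among the indices $m\ge2$ are skew for this form, so

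$$\mathcal E'\le-4\mathcal E+\tfrac{\sqrt3}4\,s\,e^{-2\tau}\eta .$$

Since $\eta$ is nondecreasing,

$$|F_2|\le\tfrac{\sqrt3}2\mathcal E\le\tfrac{3s}8\,\eta\,\frac{e^{-2\tau}-e^{-4\tau}}2\le\tfrac{3s}{64}\eta .$$

Hence $(e^\tau Z_1)'\ge(1-3s^2/128)\eta\ge0$. So $Z_1\ge0$, and

$$\eta''\le-\tfrac12s^2e^{-2\tau}\eta. \tag{14}$$

Let $\mathcal I$ be the set of $s\in[0,6]$ for which $\eta'>0$ on $[0,\infty)$. It contains $0$. It does not contain $6$, because (14) and concavity would give

$$\eta'(\tfrac12)\ge9e^{-1}\eta(\tfrac12)\ge\tfrac9{2e}\,\eta'(\tfrac12)>\eta'(\tfrac12).$$

The set $\mathcal I$ is closed. Indeed, at a positive limit point $\eta'\ge0$, and (14) makes $\eta'$ strictly decreasing, hence positive.

Suppose $g$ has no zero in $[0,6]$. Then $\inf_\tau\eta'=g>0$ for $s\in\mathcal I$. Since $\eta'$ is continuous in $s$ uniformly in $\tau$, the set $\mathcal I$ is also open. This contradicts the connectedness of $[0,6]$. $\square$

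Write $\mathcal K=\{j:0<|j|\le K\}$.

**Lemma 5 (amplification).** *Some finite product $A$ of constant-envelope maps has multipliers $|A_j|>1$ for all $j\in\mathcal K$.*

*Proof.* Consider the vectors $(\log|g(aq_j,\gamma_j)|)_{j\in\mathcal K}$, over all directions and all real $a$ for which the entries are finite. It suffices to find a nonnegative combination with all entries positive. Its coefficients can be made rational, and then integer.

If there is none, convex separation gives weights $c_j\ge0$, with some $c_{j_0}>0$, such that $\sum_jc_j\log|g(aq_j,\gamma_j)|\le0$ for all these vectors. By continuity, this holds for all real $a$. Choose $k_0\perp j_0$, so that $\gamma_{j_0}=0$, and put

$$U(a)=\sum_{j\ne j_0,\ c_j>0}c_j\log|g(aq_j,\gamma_j)|,\qquad a\in\mathbb C.$$

By Lemma 4(i), $U$ is subharmonic and $U\le C(1+|a|)$. By Lemma 4(ii), $U\le C-c|a|$ on $\mathbb R$ for some $c>0$.

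The Phragmén–Lindelöf principle in the two upper quadrants shows that $U-C\operatorname{Im}a$ is bounded above in the upper half-plane. It is therefore at most the Poisson integral of its boundary values, which is $-\infty$. But $U$ is finite off a discrete set. $\square$

### A.3 Identification

#### A.3.1 Proof of Proposition 1

Let $X(\omega)=\nu\Delta\omega-u[\omega]\cdot\nabla\omega$. The function $f\circ X$ is continuous on $H$ with quadratic growth. For $i=1,2$, define

$$\dot M_i=P^i_T\big(f\circ X+\mathbb Ef(L^i_1)\big)\ \text{ in Model A},\qquad \dot M_i=(P^i_T-P^i_{T_0})\tanh f\ \text{ in Model B}.$$

Put $D=\dot M_1-\dot M_2$. The equation and the semigroup property give

$$P^i_sM-M=\int_0^sP^i_{s'}\dot M_i\,ds'. \tag{15}$$

**Model B.** Let $J_i$ be the jump measure, and let $\bar\omega_s$ be the unforced solution from $\omega_0$. Conditioning on the number of jumps gives

$$P_s^iM(\omega_0)=(1-sJ_i(V))M(\bar\omega_s)+s\int M(\omega_0+z)J_i(dz)+o(s).$$

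Subtract the two expansions, divide by $s$, and use (15). This gives (2) with $\mu'=\delta_0$ and $\mu=J_1-J_2-(J_1(V)-J_2(V))\delta_0$.

**Model A.** The function $M$ is not known to be differentiable, so the Kolmogorov equations are subtracted in a Galerkin space of slowly growing dimension.

Let $\mathcal L_i$ be the generator of $L^i$. Let $\mu'$ be a smooth compactly supported probability density on $V$, and put $\mu=(\mathcal L_1^*-\mathcal L_2^*)\mu'$. Each $\mathcal L_i^*\mu'$ is integrable with all moments, and $\hat\mu=(\psi_1-\psi_2)\hat\mu'$. By continuity, it suffices to prove (2) for a trigonometric polynomial $\omega_0$.

For large $n$, put $t=n^{-8}$. Let $X_n$ be the Galerkin vector field on $V_n$. Let $F_i(s)$ be the Galerkin semigroup with noise $L^i$, applied to $M$.

*Step 1: Galerkin error.* The claim is that, for every $p$ and uniformly over $\omega\in V_n$ with $|\omega|_1$ bounded,

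$$\sup_{s\le t}|F_i(s)(\omega)-P_s^iM(\omega)|=O(n^{-p}). \tag{16}$$

Outside an event of probability $O(n^{-p})$, one has $\sup_{s\le t}\|L_s^i\|\le n^{1/8}$. For $\rho\in\{0,1\}$,

$$|e^{s\nu\Delta}\operatorname{div}(u[\omega]\omega')|_\rho\le Cs^{-1/2}|\omega|_\rho|\omega'|_\rho .$$

Since $\sqrt t\,n^{1/8}\to0$, Duhamel's formula keeps both the true and the Galerkin solution below $Cn^{1/8}$ in $|\cdot|_1$. The part of the nonlinear Duhamel term outside $V_n$ is then $O(e^{-n})$ in $|\cdot|_0$. The same bilinear bound at $\rho=0$ shows that the two solutions differ by $O(e^{-n})$.

For two such states, (4) shows that the exponent in (3), taken over $[0,T]$, exceeds $n/2$ with probability $O(n^{-p})$. So their values of $M$ differ by $O(n^{-p})$. Both exceptional events are controlled by the Cauchy–Schwarz inequality and (4). This proves (16).

*Step 2: a test density.* Let $m_n$ be the density on $V_n$ of $\omega_0+Z+Z_n$, where $Z\sim\mu'$. The independent field $Z_n$ has independent real Fourier coordinates on $K<|j|\le n$. The coordinate at frequency $j$ has a fixed smooth density on $[-1,1]$, scaled by $n^{-3}e^{-|j|}$. Thus $|Z_n|_1\le C/n$.

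On the support of $m_n$, the $j$th coefficient of $X_n$ is at most $Cn^2e^{-|j|}$, and $\operatorname{div}X_n=O(n^4)$. Summing over the $O(n^2)$ coordinates gives

$$\|\operatorname{div}(X_nm_n)\|_{L^1}\le Cn^7.$$

*Step 3: subtraction.* The finite-dimensional backward equation holds weakly:

$$\int(F_i(t)-M)\,m_n=\int_0^t\!\!\int F_i(s)\big(\mathcal L_i^*m_n-\operatorname{div}(X_nm_n)\big)\,ds .$$

This is classical for smooth bounded drift and terminal function. It extends here by cutting off $X_n$ and $M$, smoothing $M$, and applying dominated convergence with the energy bound.

Subtract the equations for $i=1,2$ and divide by $t$. By (15) and (16), the left side tends to $\int D(\omega_0+z)\mu'(dz)$. The same two facts give $F_1(s)-F_2(s)=O(t)$ on the support of $m_n$. The divergence terms therefore contribute $O(tn^7)\to0$.

Finally, $\mathcal L_i^*$ acts only on the variable in $V$. For each $z$, $F_i(s)(\omega_0+z+Z_n)\to M(\omega_0+z)$ uniformly in $s\le t$ and $Z_n$, with the bound $C(1+\|z\|)$. The remaining terms tend to $\int M(\omega_0+z)\mu(dz)$. $\square$

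#### A.3.2 Proof of Proposition 2

**Step 0: closure properties.** The inclusion $V\subset H$ is admissible. Limits of admissible maps are admissible, by dominated convergence.

Suppose $G$ is admissible with range in $\mathcal A_\rho$, and $(b,\rho)$ satisfies the hypothesis of Theorem 2. Apply the identity for $G$ at the base point $\nu p_N$. Lemma 1, for both systems, gives the identity for $G_bG$ at $\nu w_0$. These points are dense, so $G_bG$ is admissible.

**Step 1: a target mode.** Take $A$ from Lemma 5, with $1<A_-\le|A_j|\le A_+$ on $\mathcal K$. Fix $n_0\ge1$ such that $A_-^{n_0+1}>A_+$.

Let $j_*$ tend to infinity through primitive lattice vectors whose directions converge to one of irrational slope. For a fixed $j\ne0$, consider (12) with $d=j_*-j$. Its numerator divided by $q'^2$ tends to the value of $q^2-r^2$ in the limiting frame. That value is nonzero, since no lattice vector makes an angle of $\pi/4$ with a line of irrational slope.

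Choose $j_*$ far enough along this sequence that $|j_*|>(n_0+1)K$ and $\sigma\neq0$ for every $j\in\mathcal K$.

**Step 2: a prescribed leak.** For $j\in\mathcal K$, put $d_j=j_*-j$. Take a direction orthogonal to $d_j$ and the envelope $b_j=a+2\operatorname{Re}(c_je_{d_j})$. Let $G^c$ be the product of the maps $G_{b_j}$ in a fixed order.

For any prescribed $\rho$, Theorem 2 can be applied along this whole product, with output in $\mathcal A_\rho$, once $c\in\mathbb C^{\mathcal K}$ is small enough. Then $G^c:V\to\mathcal A_\rho$ is a convergent power series in $(c,\bar c)$. By translation covariance, each factor $c_j$ shifts frequency by $d_j$, and each factor $\bar c_j$ shifts it by $-d_j$.

Fix $a>0$ so small that the constant-envelope multipliers involved are nonzero on $\mathcal K\cup\{j_*\}$. Require also that the first-order coefficients $2a\sigma+O(a^2)$ from Lemma 2 are nonzero. The map

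$$c\longmapsto\big(\widehat{G^ce_j}(j_*)\big)_{j\in\mathcal K}$$

then vanishes at $0$ and has an invertible diagonal differential there.

Let $\ell(z)=\sum_j\ell_j\hat z(j)$ be a real functional on $V$, and let $\zeta\in\mathbb C$. For large $n$, the inverse function theorem gives $c^{(n)}=O(A_-^{-n})$ with

$$\widehat{G^{c^{(n)}}e_j}(j_*)=\zeta\,\ell_jA_j^{-n}\qquad\text{for all }j\in\mathcal K.$$

The component of $G^{c^{(n)}}A^nz$ on the modes $\pm j_*$ is then exactly $\ell(z)\,2\operatorname{Re}(\zeta e_{j_*})$.

**Step 3: removing the other modes.** Let $\mathcal S$ be the set of modes other than $0,\pm j_*$ that are reached from $\mathcal K$ by at most $n_0$ shifts $\pm d_j$. This finite set lies within distance $(n_0+1)K$ of $\mathbb Zj_*$. Since $j_*$ is primitive, every nonzero lattice vector orthogonal to it has length at least $|j_*|$. So no element of $\mathcal S$ is orthogonal to $j_*$.

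For each $j\in\mathcal S$, some constant-envelope multiplier vanishes at $j$ and not at $j_*$. There are three cases, according to the angle between $j$ and the line $\mathbb Rj_*$.

- **Angle in $(0,\pi/4]$.** Take $k_0=j_*$. The mode $j$ has $q\ne0$ and $\gamma\ge\frac12$, so Lemma 4(iii) supplies an amplitude that annihilates it. The mode $j_*$ has $q=0$ and multiplier $1$.
- **Angle in $[\pi/4,\pi/2)$.** Take $k_0=j_*^\perp$. Again $j$ has $q\neq0$ and $\gamma\ge\frac12$. The multiplier at $j_*$ is at least $1$, by Lemma 4(ii).
- **$j=mj_*$ with $|m|\ge2$.** Take $k_0=j_*+j_*^\perp$, so both modes have $\gamma=\frac12$. Choose the amplitude that places $j$ at the smallest positive zero of $g(\cdot,\frac12)$. The argument at $j_*$ is smaller in modulus, so it is not a zero.

Let $G^{\mathcal S}$ be the product of these maps, and let $g_*\ne0$ be its multiplier at $j_*$. It is bounded from some fixed $\mathcal A_\rho$ to $H$. Outside the modes $\pm j_*$, it annihilates every term of $G^cA^nz$ of degree at most $n_0$ in $(c,\bar c)$. Hence

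$$G^{\mathcal S}G^{c^{(n)}}A^nz=\ell(z)\,2g_*\operatorname{Re}(\zeta e_{j_*})+O\big(A_+^nA_-^{-n(n_0+1)}\|z\|\big).$$

The left side is admissible for large $n$, and the error tends to zero.

**Step 4: dense span.** Let $W$ be the set of $w$ such that $z\mapsto\ell(z)w$ is admissible for every $\ell$. By Step 3, it contains the real and imaginary parts of $e_{j_*}$ for every $j_*$ far enough along the sequence.

Fix any $j\neq0$. The numerator of (12) is symmetric in $q$ and $q'$. So for a distant $j_*$, the coefficient $\sigma$ from $j_*$ to $j$ is also nonzero. Take $b=a+2\operatorname{Re}(ce_{j-j_*})$ with $a>0$ small. By Step 0, the complex span of $W$ contains $G_be_{j_*}$ for all small $c$. Its closure contains the derivative $\partial/\partial c$ at $c=0$, which is a nonzero multiple of $e_j$. $\square$

#### A.3.3 Proof of Theorem 1

**Lemma 6 (the mean is not constant).** *In both models, $M$ is not constant.*

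*Proof.* Start from $\omega_0=a\sin x_2$ with $|a|\to\infty$. Write $\omega=aU+\zeta$, where $U$ has modes $|j|=1$ and $\zeta$ has modes $|j|>1$.

The form $\mathcal W(\omega)=\sum_j(1-|j|^{-2})|\hat\omega(j)|^2$ is enstrophy minus energy. It is conserved by transport and decreased by viscosity. It vanishes at $\omega_0$ and is comparable to $\|\zeta\|_{L^2}^2$. In Model A, Itô's formula gives $\frac d{dt}\mathbb E\mathcal W\le C(1+\mathbb E\mathcal W)$, uniformly in $a$. In Model B, apply this after removing the jumps above a high threshold, which changes the path only on an event of small probability. In both cases, $\int_0^T\|\zeta\|_{L^2}^2dt+\sup_{t\le T}\|L_t\|$ is bounded in probability, uniformly in $a$.

Consider any sequence of solutions with $|a|\to\infty$ along which this quantity is bounded. With $Z=\zeta+\Delta^{-1}\zeta$, the equation reads

$$\partial_t\Big(U+\frac{\zeta-L}a\Big)=-\nu U-u[U]\cdot\nabla Z+\frac{\nu\Delta\zeta-u[\zeta]\cdot\nabla\zeta}a .$$

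Projection on $|j|=1$ and Gronwall's inequality show that $U$ is bounded, and equicontinuous up to $o(1)$. Along a subsequence, $e^{\nu t}U\to\bar U$ uniformly, and $Z\to\bar Z$ weakly in $L^2([0,T]\times\mathbb T^2)$. The limit satisfies

$$\partial_t\bar U=-u[\bar U]\cdot\nabla\bar Z .$$

Since $u[\bar U]\cdot\nabla\bar U=0$, the integrals of $\bar U^2$ and $\bar U^4$ are conserved.

Write $\bar U=a_1\cos(x_1+\theta_1)+a_2\cos(x_2+\theta_2)$. The spatial means of $\bar U^2$ and $\bar U^4$ are $\frac12(a_1^2+a_2^2)$ and $\frac38(a_1^2+a_2^2)^2+\frac34a_1^2a_2^2$. So $a_1a_2=0$ for all time, and $a_1=0$ by continuity. Then $\bar U$ does not depend on $x_1$, and averaging its equation over $x_1$ gives $\partial_t\bar U=0$.

It follows that $f(\omega_t)/a\to e^{-\nu t}f(\sin x_2)>0$ in probability, uniformly on $[0,T]$. In Model A, (4) gives uniform integrability, so $M(a\sin x_2)\to\pm\infty$ as $a\to\pm\infty$. In Model B, the limits are $\pm(T-T_0)$. $\square$

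**The viscosity.** Suppose $\nu_1<\nu_2$. The inputs in (11) are the same for both systems, so $M(G_{a/\nu_1}z)=M(G_{a/\nu_2}z)$. Lemma 3 makes $M$ constant, contrary to Lemma 6. Hence $\nu_1=\nu_2$, and Propositions 1 and 2 apply.

**A non-affine direction.** The function $M$ is not affine on $H$. If it were, then $M(p+z)-M(p)=M(z)-M(0)$ for all $p$. By (11), this would give $M(G_az)=M(z)$, and Lemmas 3 and 6 exclude that.

Consider the directions along which $M$ is affine at every base point. They form a closed set. They also form a linear space. Indeed, on a plane spanned by two of them, $M$ is affine in each variable, and its linear growth excludes a product term. This space is not all of $H$, so it cannot contain $W$. There are therefore $w\in W$ and $\omega_0\in H$ such that

$$F(s)=M(\omega_0+sw)$$

is not affine. Since $F$ has at most linear growth, it is not a polynomial. Its distributional Fourier transform thus has a support point $s_0\ne0$.

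**The symbol.** The zero map is admissible, and $\mu(V)=\hat\mu(0)=0$. So $D=0$ on $H$. For every $\ell\in V^*$, Proposition 2 now gives

$$\int F\big(s+\ell(z)\big)\,\mu(dz)=0\qquad\text{for all }s\in\mathbb R. \tag{17}$$

The following standard consequence of Wiener's local inversion lemma, in $L^1$ with weight $(1+|s|)^p$, is used (Reiter and Stegeman, 2000). Let $p\in\{0,1\}$, let $F$ be continuous with $|F(s)|\le C(1+|s|)^p$, and let $m$ be a measure with $\int(1+|s|)^p\,d|m|<\infty$. If $\int F(s+s')\,m(ds')=0$ for all $s$, then $\int e^{is_0s'}m(ds')=0$ at every $s_0$ in the support of $\hat F$.

Apply this to (17), with $p=1$ in Model A and $p=0$ in Model B. It gives

$$(\psi_1-\psi_2)(s_0\ell)\;\hat\mu'(s_0\ell)=0\qquad\text{for all }\ell\in V^*.$$

The function $\hat\mu'$ is entire and equals $1$ at the origin, so it is nonzero on a dense set. The symbols are continuous and $s_0\neq0$, so $\psi_1=\psi_2$. $\square$

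#### A.3.4 Proof of Corollary 1

Give $\Theta$ the topology of convergence of $\nu$ and weak convergence of the law of $L_1$. The latter is equivalent to locally uniform convergence of $\psi$. Infinitely divisible laws form a closed set, so the moment bounds make $\Theta$ compact. They also make (4) uniform on $\Theta$.

Along a convergent sequence in $\Theta$, the Lévy processes converge in law in Skorokhod space. They can be coupled so that, almost surely, the paths converge boundedly at almost every time and at $T$. The energy estimate for $\omega-L$ then gives almost sure convergence of $\omega_T$ in $H$. By (4) and the second moment of $\pi$, the map $(\nu,\psi)\mapsto M_{\nu,\psi}$ is continuous into $L^2(\pi)$.

Each $M_{\nu,\psi}$ is continuous on $H$, and $\pi$ has full support. Theorem 1 therefore makes this map injective. By compactness, its inverse is continuous.

The excess risk of $\mathcal N_n$ is its squared $L^2(\pi;H)$ distance from the conditional mean. Hence $f\circ\mathcal N_n\to M$ in $L^2(\pi)$, and the minimizer satisfies

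$$\|M_{\nu_n,\psi_n}-M\|_{L^2(\pi)}\le2\,\|f\circ\mathcal N_n-M\|_{L^2(\pi)}\to0 .$$

Continuity of the inverse gives the claim. $\square$
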